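\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{\textbf{Universal bases of transformed copulas: a characterization for exchangeable sequences without ties}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transformed copula is obtained by ordering the arguments of a base copula and applying a separate function to each of them. In this paper, we call the base universal if every choice of functions that works for the product copula also works for it. For an infinite exchangeable sequence of uniform variables without ties, we prove that all its copulas are universal if and only if its random cumulative hazard, on the exponential scale, is almost surely a power series with nonnegative coefficients. No smoothness is assumed, and it is enough to test a two-parameter family of power functions. The resulting transformed copulas are mixtures of exogenous shock models. For Archimedean bases of frailty type, the exact condition in each fixed dimension is also given.
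\\
\textbf{\textit{Keywords:}} Transformed copula; Supermigrative copula; Exchangeable sequence; Absolutely monotone function.
\end{abstract}

\section{Introduction}

Copulas describe the dependence of a random vector separately from its margins. When the components are default times or lifetimes, one event may end several of them at once, and the copula must then put mass on the diagonals. The classical model of this kind is due to \citet{MO}.

Several larger families are built from the ordered arguments $u_{(1)}\le\dots\le u_{(d)}$. \citet{DQS} and \citet{XLY} added diagonal mass to Archimedean copulas by means of a second generator. \citet{MSS} found all $\psi=(\psi_1,\dots,\psi_d)$, with $\psi_1$ the identity, for which $\prod_k\psi_k(u_{(k)})$ is a copula, and showed that these copulas belong to the exchangeable exogenous shock models. We call such $\psi$ \emph{admissible generators}. In dimension two, \citet{XYZ} replaced the product by a base copula $C$ and studied the transformed (TF) copula
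\begin{equation}\label{eq:TF2}
\phi^{[-1]}\bigl(C(\phi(u\wedge v),\psi(u\vee v))\bigr).
\end{equation}
They proved that it is a copula when $C$ is supermigrative, $\phi$ is concave and $\phi/\psi$ is increasing.

When $\phi$ is the identity, their condition on $\psi$ is exactly admissibility. Thus a supermigrative base accepts every generator that the product copula accepts, and the base and the shock structure can be chosen separately. The role of the outer function $\phi$ is well studied in every dimension \citep{Morillas,Ressel,HHMS}. To our knowledge, the corresponding property of the base has not been studied beyond dimension two.

In this paper, we ask which bases keep this property as the dimension grows. For an exchangeable $d$-copula $C$, put
\begin{equation}\label{eq:TF}
C_\psi(u_1,\dots,u_d)=C\bigl(\psi_1(u_{(1)}),\dots,\psi_d(u_{(d)})\bigr),
\end{equation}
and call $C$ \emph{universal} if $C_\psi$ is a copula for every admissible $\psi$. Since the purpose of the transformation is to create ties, we consider bases that have none. Let $C_d$ be the copula of the first $d$ terms of an infinite exchangeable sequence of uniform variables $U_i$ with $\Prob(U_1=U_2)=0$. We obtain the following results.

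(1). Characterization. All the $C_d$ are universal if and only if
\begin{equation}\label{eq:series}
C_d(u_1,\dots,u_d)=\E\exp\Bigl(-\sum_{n\ge1}A_n\sum_{i=1}^d(-\log u_i)^n\Bigr),
\end{equation}
where the $A_n$ are nonnegative random variables and $\sum_nA_nx^n$ is the random cumulative hazard of the sequence $(-\log U_i)$. In particular, universality forces absolute continuity.

(2). Reduction to power functions. All the $C_d$ are universal as soon as they accept the generators $\psi_k(u)=u^{(1+\eta q^{k-1})/(1+\eta)}$ with $\eta>0$ and $0\le q<1$.

(3). Stochastic representation. For these bases, every TF copula with an admissible generator is an explicit mixture of exogenous shock models.

(4). Exact dimensions for Archimedean bases of frailty type. The three families used as illustrations by \citet{XYZ} behave in three different ways. With positive parameters, Clayton copulas are universal in every dimension and Frank copulas only in dimension two. The Gumbel copula with parameter $\beta\ge1$ is universal in dimension $d$ if and only if $\beta$ is an integer or $\beta\ge d-1$.

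The characterization is a relative of the theorem of \citet{Schoenberg} on functions preserving positive definiteness. The closest result that we know is due to \citet{BGKP}. They show that a function which preserves the moment sequences of measures on $[0,1]$, when applied term by term, is absolutely monotone on $(0,\infty)$. We borrow their test sequences $1+\eta q^k$ and their use of nonnegative polynomials. For Archimedean bases our problem concerns one deterministic function and is close to theirs. In general the function is random, and the hypothesis constrains only an average over its paths. This difference matters: if ties are allowed, the average can be a distribution function although almost no path gives one (Remark \ref{rem:ties}). The main work is to show that, without ties, the hypothesis passes to almost every path.

Section 2 introduces universal bases and the shock representation. The characterization is proved in Section 3, and Section 4 applies it to several classes of copulas. Section 5 concludes, and the Appendix treats the bivariate case.

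\section{The family of universal bases}

In this section, we fix the notation, define universality and give a sufficient condition for \eqref{eq:TF} to be a copula. Throughout, increasing means nondecreasing.

\subsection{Preliminaries}

Write $\nabla x_k=x_k-x_{k+1}$. A vector $(x_1,\dots,x_d)$ is \emph{$d$-monotone} if $\nabla^jx_k\ge0$ whenever $j\ge0$ and $k+j\le d$. Newton's formula reads
\begin{equation}\label{eq:newton}
\sum_{i=0}^j\binom ji\nabla^ix_{d-i}=x_{d-j},\qquad 0\le j<d.
\end{equation}
A sequence $(v_k)_{k\ge0}$ is \emph{completely monotone} if all $\nabla^jv_k$ are nonnegative. By Hausdorff's theorem, it is then the moment sequence of a finite positive measure on $[0,1]$. Consequently
\begin{equation}\label{eq:haus}
\sum_k\pi_kv_k\ge0\quad\text{for every polynomial }\sum_k\pi_kx^k\text{ that is nonnegative on }[0,1].
\end{equation}

\begin{lem}[Bernstein; see {\citealp[Chapter IV, Theorem 3a]{Widder}}]\label{lem:bern}
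Let $0<\zeta\le\infty$. If a function is continuous on $[0,\zeta)$, and it and all its derivatives are nonnegative on $(0,\zeta)$, then on $[0,\zeta)$ it is the sum of a power series with nonnegative coefficients.
\end{lem}

The next lemma is a discrete form of the composition theorems of \citet{Morillas} and \citet{Ressel}.

\begin{lem}\label{lem:comp}
Let $G\ge0$ be continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $G^{(j)}\ge0$ for $j\le d-1$. Let $x$ and $y$ be $d$-monotone. Then $(G(x_k))_k$ is $d$-monotone. If also $G^{(d)}\ge0$, then $(G(x_k+y_k)-G(x_k))_k$ is $d$-monotone.
\end{lem}

\begin{proof}
The polynomial
\[
\xi(z_0,\dots,z_{d-1})=\sum_{I\subset\{1,\dots,d-1\}}\nabla^{|I|}(x+z_0y)_{d-|I|}\prod_{i\in I}z_i
\]
has nonnegative coefficients. By \eqref{eq:newton}, it equals $x_{d-j}+z_0y_{d-j}$ when $j$ of $z_1,\dots,z_{d-1}$ are one and the others are zero. For $\delta>0$, the chain rule shows that the mixed partial derivatives of $G(\delta+\xi)$ are nonnegative on $[0,1]^d$ up to order $d-1$, and up to order $d$ if $G^{(d)}\ge0$. So are its mixed differences of these orders over the vertices of the cube. As $\delta\to0$, the differences at $z_0=0$ give the first assertion, and those involving $z_0$ give the second.
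\end{proof}

Let $U_1,U_2,\dots$ be an exchangeable sequence of uniform $[0,1]$ variables, and let $C_d$ be the copula of $(U_1,\dots,U_d)$. By de Finetti's theorem, the variables $-\log U_i$ are conditionally independent with a common random law $\mu$ on $(0,\infty)$; see \citet{Mai} for a survey. Put
\[
\Fb(x)=\mu((x,\infty)),\qquad H(x)=-\log\Fb(x),\qquad \zeta=\inf\{x:\Fb(x)=0\}\in(0,\infty].
\]
We call $H$ the \emph{random cumulative hazard}. Then
\begin{equation}\label{eq:definetti}
C_d(e^{-x_1},\dots,e^{-x_d})=\E\prod_{i=1}^d\Fb(x_i),\qquad \E\Fb(x)=e^{-x}.
\end{equation}
The sequence has \emph{no ties} if $\Prob(U_1=U_2)=0$. Since this probability is $\E\sum_x\mu(\{x\})^2$, it is equivalent that $\mu$ almost surely has no atoms.

\subsection{Definition of a universal base}

A \emph{generator} is a tuple $\psi=(\psi_1,\dots,\psi_d)$ of maps of $[0,1]$ into itself with $\psi_1(u)=u$ and $\psi_k(1)=1$. It is \emph{admissible} if $\prod_k\psi_k(u_{(k)})$ is a copula. We write $\Lambda_k(t)=-\log\psi_k(e^{-t})$, so that $\Lambda_1(t)=t$.

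\begin{lem}[{\citealp[Theorem 1.1]{MSS}}]\label{lem:MSS}
A generator is admissible if and only if the $\Lambda_k$ are finite and continuous on $[0,\infty)$ and $(\Lambda_k(t)-\Lambda_k(s))_k$ is $d$-monotone for all $0\le s\le t$.
\end{lem}

In particular, a \emph{power generator} $\psi_k(u)=u^{a_k}$ with $a_1=1$ is admissible if and only if $(a_k)$ is $d$-monotone. An exchangeable $d$-copula $C$ is \emph{universal} if $C_\psi$ is a copula for every admissible generator. It is \emph{power-universal} if this holds for every admissible power generator.

\begin{rem}\label{rem:two}
An exchangeable bivariate copula is supermigrative if $C(\alpha u,v)\ge C(u,\alpha v)$ for $v\le u$ and $\alpha\in[0,1]$ \citep{BS,DG}. Such a copula is universal by Theorem 2.1 of \citet{XYZ}. The converse also holds and is checked in the Appendix. Hence universality extends supermigrativity to higher dimensions.
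\end{rem}

\begin{rem}
The outer function in \eqref{eq:TF2} can be added afterwards. Let $\phi$ be an increasing bijection of $[0,1]$ whose inverse has nonnegative forward differences up to order $d$. \citet{Morillas} proved that $\phi^{-1}(K(\phi(u_1),\dots,\phi(u_d)))$ is a copula for every $d$-copula $K$. Therefore
\[
\phi^{-1}\bigl(C(\phi(u_{(1)}),\psi_2(u_{(2)}),\dots,\psi_d(u_{(d)}))\bigr)
\]
is a copula if $C$ is universal and $(\mathrm{id},\psi_2\circ\phi^{-1},\dots,\psi_d\circ\phi^{-1})$ is admissible.
\end{rem}

\subsection{A shock representation of the TF copula}

Let $t_{[1]}\ge\dots\ge t_{[d]}$ be the decreasing rearrangement of $t_1,\dots,t_d\ge0$. By \eqref{eq:definetti},
\begin{equation}\label{eq:surv}
(C_d)_\psi(e^{-t_1},\dots,e^{-t_d})=\E\exp\Bigl(-\sum_{k=1}^dL_k(t_{[k]})\Bigr),\qquad L_k=H\circ\Lambda_k .
\end{equation}
The following proposition applies the construction of \citet{MSS} conditionally on $H$.

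\begin{prop}\label{prop:shock}
Let $(U_i)$ have no ties and let $\psi$ be admissible. Suppose that, almost surely, $(L_k(t)-L_k(s))_k$ is $d$-monotone for all $0\le s\le t<\zeta$. Given $H$, take independent variables $E_I\in(0,\zeta]$, $\emptyset\ne I\subset\{1,\dots,d\}$, with
\[
\Prob(E_I>t\mid H)=\exp\bigl(-\nabla^{|I|-1}L_{d-|I|+1}(t)\bigr),\qquad 0\le t<\zeta,
\]
and put $T_i=\min_{I\ni i}E_I$. Then $(C_d)_\psi$ is a copula, namely the distribution function of $(e^{-T_1},\dots,e^{-T_d})$.
\end{prop}

\begin{proof}
Since $\Lambda_k(t)\le t$, the $L_k$ are finite and continuous on $[0,\zeta)$, and the hypothesis ensures that the $E_I$ exist. Let $\zeta>t_1\ge\dots\ge t_d$. There are $\binom{d-k}{i}$ sets $I$ with $\min I=k$ and $|I|=i+1$. Hence, by \eqref{eq:newton},
\[
-\log\Prob(T_1>t_1,\dots,T_d>t_d\mid H)=\sum_{k=1}^d\sum_{i=0}^{d-k}\binom{d-k}{i}\nabla^iL_{d-i}(t_k)=\sum_{k=1}^dL_k(t_k).
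\]
If $t_1\ge\zeta$, the first and last expressions are both infinite. Thus \eqref{eq:surv} is the survival function of $(T_i)$, and its margins are standard exponential.
\end{proof}

\section{Characterization of the universal bases}

This section is devoted to the following theorem. We use the convention $0^0=1$.

\begin{thm}\label{thm:main}
Let $(U_i)$ be an infinite exchangeable sequence of uniform variables without ties, with copulas $C_d$ and random cumulative hazard $H$. The following statements are equivalent.

(1). $C_d$ is universal for every $d\ge2$.

(2). $(C_d)_\psi$ is a copula for every $d\ge2$ and every generator of the form
\[
\psi_k(u)=u^{(1+\eta q^{k-1})/(1+\eta)},\qquad \eta>0,\quad 0\le q<1 .
\]

(3). There are random variables $A_n\in[0,\infty)$ such that, almost surely, $H(x)=\sum_{n\ge1}A_nx^n$ for all $x\ge0$, the value $\infty$ being allowed.

\noindent In this case \eqref{eq:series} holds, and $(C_d)_\psi$ has the representation of Proposition \ref{prop:shock} for every admissible $\psi$.
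\end{thm}

The substantial implication is (2)$\Rightarrow$(3). We first show that $\mu$ has a locally square integrable density. We then obtain inequalities for weighted averages of $H$, with weights that do not involve $\mu$ near the point under study. Next we show how such inequalities pass to individual paths. Finally, an induction gains one derivative at a time.

In Sections 3.1--3.4 we assume (2). For given $\eta$ and $q$, the functions
\begin{equation}\label{eq:test}
(C_d)_\psi\bigl(e^{-(1+\eta)t_1},\dots,e^{-(1+\eta)t_d}\bigr)=\E\prod_{k=1}^d\Fb\bigl((1+\eta q^{k-1})t_{[k]}\bigr)
\end{equation}
are symmetric survival functions, and they are consistent in $d$. They therefore belong to an exchangeable sequence $T_1,T_2,\dots$ with exponential margins.

We also fix $b>0$ and put
\[
\Omega_b=\{\Fb(b)>0\},\qquad \E_b[Y]=\E\bigl[\Fb(b)^3\,Y\,1_{\Omega_b}\bigr].
\]
Every power of $H(b)$ has finite $\E_b$-expectation. In these subsections, statements about paths hold almost surely on $\Omega_b$, and $c$ denotes a nonrandom constant that may change from line to line.

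\subsection{Existence of a density}

\begin{lem}\label{lem:density}
The measure $\mu$ has a density $f$ on $(0,b)$, and $\E[\Fb(b)1_{\Omega_b}\int_Kf^2]<\infty$ for every compact interval $K\subset(0,b)$.
\end{lem}

\begin{proof}
Let $K=[\alpha,\beta]$, and let $J$ and $J'=(t,t']$ be subintervals of $K$ with $J\subset(0,t]$. Take $q=0$ and $\gamma=1+\eta$. Inclusion--exclusion in \eqref{eq:test} gives
\[
0\le\Prob(T_1,T_2\in J',\ T_3\in J)=\E\bigl[\mu(J)\{\Fb(t)\mu(\gamma J')-\Fb(\gamma t')\mu(J')\}\bigr].
\]
Hence $\E[\Fb(b)\mu(J)\mu(J')]\le\E[\mu(J)\mu(\gamma J')]$ for $1<\gamma\le b/\beta$. We integrate this with respect to $\mathrm{d}\gamma/\gamma$. Since $\int_0^\infty\mu(\gamma J')\dd\gamma/\gamma=\log(t'/t)\le|J'|/\alpha$ and $\E\mu(J)\le|J|$, we obtain
\[
\E[\Fb(b)\mu(J)\mu(J')]\le c\,|J|\,|J'|.
\]
For an interval $I\subset K$, the square $I\times I$ without its diagonal is, up to boundaries, a countable disjoint union of such rectangles and their reflections. As $\mu$ has no atoms, it follows that $\E[\Fb(b)\mu(I)^2]\le c|I|^2$.

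Let $f_n$ equal $\mu(I)/|I|$ on each interval $I$ of the $n$th dyadic partition of $K$. For each path, $(f_n)$ is a martingale with respect to normalized Lebesgue measure on $K$, so $\int_Kf_n^2=\sum_I\mu(I)^2/|I|$ increases with $n$. Monotone convergence gives $\E[\Fb(b)\sup_n\int_Kf_n^2]\le c|K|$. Thus on $\Omega_b$ the martingale is bounded in $L^2(K)$. Its limit is a density of $\mu$ on $K$ and satisfies the stated bound.
\end{proof}

On $(0,b)$ we can now define
\[
D(x)=\int_0^xy\dd H(y),\qquad \rho(x)=D'(x)=xH'(x)=\frac{xf(x)}{\Fb(x)}.
\]
For every compact $K\subset(0,b)$,
\begin{equation}\label{eq:L2}
0\le D\le bH(b),\qquad \E_b\int_K\rho^2<\infty .
\end{equation}
Our aim is to show that $D$ is smooth and that all its derivatives are nonnegative.

\subsection{A completely monotone sequence}

A \emph{monomial} is a finite, possibly empty, product $\Phi=\prod_l\mu(J_l)$, where the $J_l\subset(0,\infty)$ are nonrandom intervals. A \emph{window} is an interval $W=(w_1,w_2)$ with $0<w_1<w_2<b$. The monomial \emph{avoids} $W$ if no $J_l$ meets $W$. It is a \emph{weight} for $W$ if, in addition, its intervals to the right of $W$ are at positive distance from each other and at least three of them lie in $(b,\infty)$. A weight $V$ satisfies $V\le\Fb(b)^3$, and products with $V$ are understood to be zero outside $\Omega_b$.

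If $\Phi$ avoids $W$, then $\Fb(b)^3\Phi$ is a countable sum of weights for $W$. Indeed, the set of points of $\mathbb R^n$ with distinct coordinates is a disjoint union of half-open dyadic cubes whose closures it contains, and it has full $\mu^{\otimes n}$-measure. It suffices to intersect these cubes with the product of the intervals of $\Fb(b)^3\Phi$ that lie to the right of $W$. So, whenever $\E_b|Y|<\infty$,
\begin{equation}\label{eq:sum}
\E[VY]\ge0\ \text{ for all weights }V\text{ for }W\quad\Longrightarrow\quad\E_b[\Phi Y]\ge0\ \text{ for all }\Phi\text{ avoiding }W.
\end{equation}

A \emph{cutoff} is a smooth function $\theta\ge0$ on $[0,\infty)$ with bounded support. Given a cutoff, we always choose $q\in(0,1)$ so small that $\theta=0$ on $[-\log q,\infty)$. For $\ep>0$ and $(1+\ep)t<b$, put
\begin{equation}\label{eq:Z}
Z_\ep(t)=\sum_{i\ge0}\bigl\{H(t+\ep tq^i)-H(t)\bigr\}=\ep\int_0^1\frac{N(y)}{1+\ep y}\,\rho(t+\ep ty)\dd y .
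\end{equation}
Here $N(y)=\#\{i\ge0:q^i\ge y\}$ for $y>0$, and $N(y)=0$ for $y\le0$. Note that $N$ vanishes outside $(0,1]$ and $\int N=1/(1-q)$.

\begin{lem}\label{lem:CM}
Let $V$ be a weight for $W$, let $\theta$ be a cutoff, and let $0\le\chi\in C_c^\infty(W)$. For all sufficiently small $\ep>0$, the sequence
\[
v_k=\E\Bigl[V\int\chi(t)\,\theta(H(t))\,e^{-Z_\ep(t)}\rho(t+\ep tq^k)\dd t\Bigr],\qquad k\ge0,
\]
is completely monotone.
\end{lem}

\begin{proof}
Write $V=\prod_{l\le n}\mu(I_l)\prod_{l\le n'}\mu(J_l)$, where $I_1>\dots>I_n$ lie to the right of $W$ and the $J_l$ lie to its left. Take $\eta=\ep q^{-n}$ in \eqref{eq:test}. The argument of rank $n+1+i$ is then multiplied by $e_i=1+\ep q^i$. Choose $w<w_2$ with $\operatorname{supp}\chi\subset(w_1,w)$. Let $\ep$ be so small that $(1+\eta)w<w_2$ and that the intervals $\tilde I_l=I_l/(1+\eta q^{l-1})$ are still disjoint and in the same order. They all lie to the right of $w$.

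Fix $w_1<t<t'<w$. For $m\ge k$ define
\[
g_{k,m}=\prod_{0\le i<k}\Fb(e_it')\prod_{k\le i<m}\Fb(e_it),\qquad g_k=\lim_{m\to\infty}\frac{g_{k,m}}{\Fb(t)^m}\in[0,1].
\]

(a). We first prove that
\begin{equation}\label{eq:gk}
\E\bigl[V\,\theta(H(t))\,\nabla^jg_k\bigr]\ge0,\qquad j,k\ge0 .
\end{equation}
Let $B_M$ be the event that $T_l\in\tilde I_l$ for $l\le n$, that the next $n'$ variables lie in $J_1,\dots,J_{n'}$ respectively, that the next $k$ exceed $t'$, that the next $j$ lie in $(t,t']$, and that the next $M$ exceed $t$. By exchangeability, applying $\nabla^i$ to $\Prob(B_M)$ as a sequence in $M$ gives the probability that $B_M$ occurs and $i$ further variables are at most $t$. So this sequence is completely monotone, and $\Prob(B_M)=\int x^M\sigma(\mathrm{d}x)$ for a positive measure $\sigma$ on $[0,1]$.

Put $m=k+j+M$. Inclusion--exclusion expresses $\Prob(B_M)$ as a signed sum of at most $2^{n+n'+j}$ values of \eqref{eq:test}. In each of them, the endpoints of the $\tilde I_l$ have ranks $1,\dots,n$, and the $m$ arguments equal to $t'$ or $t$ come next. The endpoints of the $J_l$ come last, with multipliers in $[1,1+\ep q^m]$. By \eqref{eq:definetti},
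\begin{equation}\label{eq:lip}
\E\bigl|\Fb(x)-\Fb((1+\delta)x)\bigr|=e^{-x}-e^{-(1+\delta)x}\le\delta,\qquad x,\delta\ge0 .
\end{equation}
Replacing these last multipliers by $1$ therefore gives
\[
\Prob(B_M)=\E[V\nabla^jg_{k,m}]+O(q^M),\qquad M\to\infty,
\]
where $\nabla$ acts on the first index only. Moreover, for $m\ge\max(k',1)$,
\[
0\le g_{k',m}-\Fb(t)^mg_{k'}=g_{k',m}\Bigl(1-\prod_{i\ge m}\frac{\Fb(e_it)}{\Fb(t)}\Bigr)\le\sum_{i\ge m}\{\Fb(t)-\Fb(e_it)\},
\]
and the last sum has expectation $O(q^m)$ by \eqref{eq:lip}. Consequently
\[
\int x^M(\sigma-\tau)(\mathrm{d}x)=O(q^M),\qquad\text{where}\quad\tau(\mathrm{d}x)=\E\bigl[V\,\Fb(t)^{k+j}\,\nabla^jg_k\,;\ \Fb(t)\in\mathrm{d}x\bigr].
\]
The Cauchy transform $\int(z-x)^{-1}(\sigma-\tau)(\mathrm{d}x)$ has these moments as its Laurent coefficients at infinity, so it extends analytically to $|z|>q$. By the Stieltjes inversion formula, $\tau=\sigma\ge0$ on $(q,1]$. Integrating $x^{-k-j}\theta(-\log x)$ over $(q,1]$ against $\tau$ yields \eqref{eq:gk}.

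(b). Now let $t'=(1+h)t$ and $h\to0$. We have
\[
\nabla g_k=g_k\,\frac{\mu((e_kt,e_kt'])}{\Fb(e_kt)} .
\]
On the support of $\chi$, the factor $g_k$ tends uniformly to $e^{-Z_\ep(t)}$, and the fraction divided by $h$ tends to $\rho(e_kt)$ in $L^1$. Also $0\le\nabla g_k\le H(e_kt')-H(e_kt)$, which gives $h^{-1}\int\chi\,\nabla g_k\dd t\le cH(b)$. By dominated convergence,
\[
v_k=\lim_{h\to0}\frac1h\,\E\Bigl[V\int\chi(t)\,\theta(H(t))\,\nabla g_k\dd t\Bigr].
\]
The assertion follows from \eqref{eq:gk}.
\end{proof}

\subsection{From averages to paths}

The next lemma removes the restriction that the monomial avoids the window. It yields a conclusion about almost every path.

\begin{lem}\label{lem:paths}
Let $Y$ be a random continuous function on $(0,b)$, measurable with respect to $\mu$. Assume that either

(a). $Y=D$; or

(b). $\rho$ is increasing, and $|Y|\le cH(b)$ on each compact subset of $(0,b)$.

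\noindent Suppose that $\E_b[\Phi\int\chi''Y]\ge0$ for every window $W$, every monomial $\Phi$ avoiding $W$ and every $0\le\chi\in C_c^\infty(W)$. Then $Y$ is convex on $(0,b)$.
\end{lem}

\begin{proof}
If $\Phi$ avoids $W$, the continuous function $x\mapsto\E_b[\Phi Y(x)]$ is convex on $W$, and hence on its closure. Now let $\Phi=\prod_{l\le n}\mu(J_l)$ be any monomial and let $0\le\chi\in C_c^\infty((0,b))$. Let $K\subset(0,b)$ be a compact interval containing $\operatorname{supp}\chi$ in its interior. For small $\delta>0$ put
\[
\Phi_\delta(t)=\prod_{l\le n}\mu\bigl(J_l\setminus(t-\delta,t+\delta)\bigr),\qquad \Delta_\delta Y(t)=Y(t+\delta)-2Y(t)+Y(t-\delta).
\]
Since $\Phi_\delta(t)$ is a finite sum of monomials avoiding $(t-\delta,t+\delta)$, we have
\begin{equation}\label{eq:removed}
\E_b\int\chi\,\Phi_\delta\,\delta^{-2}\Delta_\delta Y\dd t\ge0 .
\end{equation}
With $\Phi$ in place of $\Phi_\delta$, the left side tends to $\E_b[\Phi\int\chi''Y]$ as $\delta\to0$. The error in this replacement is
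\begin{equation}\label{eq:error}
\E_b\int\chi\,r_\delta\,\delta^{-1}\Delta_\delta Y\dd t,\qquad\text{where}\quad 0\le r_\delta(t):=\frac{\Phi-\Phi_\delta(t)}{\delta}\le\frac n\delta\int_{t-\delta}^{t+\delta}f .
\end{equation}
We show that it tends to zero.

\begin{itemize}
\item Case (a). On $\operatorname{supp}\chi$, the $L^2$ norm of $r_\delta$ is at most $2n\|f\|_{L^2(K)}\le c\|\rho\|_{L^2(K)}$. The function $\delta^{-1}\Delta_\delta D$ is the difference of the averages of $\rho$ over $(t,t+\delta)$ and $(t-\delta,t)$. Its $L^2$ norm is at most $2\|\rho\|_{L^2(K)}$ and tends to zero. The Cauchy--Schwarz inequality, \eqref{eq:L2} and dominated convergence give the claim.

\item Case (b). Since $\rho$ is increasing and $D\le bH(b)$, we have $\rho\le cH(b)$ on $K$. So the supremum and the total variation of $f=\rho\Fb/x$ on $K$ are at most $cH(b)$. For almost every $t$,
\[
|\Phi_\delta'(t)|\le\sum_{l\le n}\bigl|(f1_{J_l})(t+\delta)-(f1_{J_l})(t-\delta)\bigr|,
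\]
and therefore $\|(\chi r_\delta)'\|_{L^1}\le cH(b)$. On the other hand, $\delta^{-1}\Delta_\delta Y$ is the derivative of
\[
t\mapsto\frac1\delta\int_{t-\delta}^t\{Y(x+\delta)-Y(x)\}\dd x .
\]
On $\operatorname{supp}\chi$ this function is bounded by $cH(b)$, and it tends uniformly to zero because $Y$ is continuous. Integration by parts in \eqref{eq:error} and dominated convergence give the claim.
\end{itemize}

Thus the integrable variable $\Xi=\Fb(b)^31_{\Omega_b}\int\chi''Y$ satisfies $\E[\Phi\,\Xi]\ge0$ for every monomial $\Phi$. Let $J_1,\dots,J_m$ be a partition of $(0,\infty)$ into intervals. A nonnegative continuous function on the probability simplex is the uniform limit of its Bernstein polynomials, and these are nonnegative combinations of monomials in the $m$ coordinates. Hence
\[
\E[\,\Xi\mid\mu(J_1),\dots,\mu(J_m)\,]\ge0 .
\]
Martingale convergence along refining partitions that generate the Borel sets gives $\Xi\ge0$ almost surely. Applying this to a countable dense family of functions $\chi\ge0$ shows that $Y$ is convex.
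\end{proof}

\subsection{Convexity of all orders}

\begin{lem}\label{lem:start}
The function $D$ is convex on $(0,b)$.
\end{lem}

\begin{proof}
Let $V,W,\theta,\chi$ be as in Lemma \ref{lem:CM}, and put $\omega=\chi\,\theta(H)$. We apply that lemma to $\chi(t)/t$. The inequality $v_0\ge v_1$ becomes
\[
\E\Bigl[V\int\omega(t)\,e^{-Z_\ep(t)}\,\frac{\rho(t+\ep t)-\rho(t+\ep tq)}{\ep t}\dd t\Bigr]\ge0 .
\]
On $\operatorname{supp}\chi$, the $L^2$ norm of $1-e^{-Z_\ep}$ is at most $c\ep\|\rho\|_{L^2(W)}$ by \eqref{eq:Z}, and the numerator tends to zero in $L^2$. So $e^{-Z_\ep}$ may be replaced by $1$ in the limit $\ep\to0$. The remaining integral is
\[
\int\rho(x)\,\frac{\omega(x/(1+\ep))-\omega(x/(1+\ep q))}{\ep x}\dd x\ \longrightarrow\ -(1-q)\int\omega'\rho,
\]
because $\omega'=\chi'\theta(H)+\chi\,\theta'(H)\rho/x$ belongs to $L^2$. All these integrals are bounded by $c(1+\|\rho\|_{L^2(W)}^2)$, so \eqref{eq:L2} gives $-\E[V\int\omega'\rho]\ge0$.

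This inequality no longer involves $q$. We take $\theta(x)=\theta_1(x/L)$, where $\theta_1$ is a cutoff with $\theta_1(0)=1$, and let $L\to\infty$. We obtain $\E[V\int\chi''D]=-\E[V\int\chi'\rho]\ge0$. The lemma follows from \eqref{eq:sum} and Lemma \ref{lem:paths}(a).
\end{proof}

A convex function may have corners, and averaging can hide corners whose positions are random. In the induction step they are detected by the factor $e^{-Z_\ep}$, which produces the sum of the squared jumps of the derivative.

\begin{lem}\label{lem:step}
Let $p\ge1$. Suppose that $D$ is of class $C^{p-1}$ on $(0,b)$ and that $D,D',\dots,D^{(p-1)}$ are convex. Then $D$ is of class $C^p$ and $D^{(p)}$ is convex.
\end{lem}

\begin{proof}
Let $D^{(p)}$ denote the right derivative of $D^{(p-1)}$. Since $D$ is nonnegative and increasing, so are $D',\dots,D^{(p)}$, by successive use of convexity. Let $\nu=\mathrm{d}D^{(p)}$. This positive measure is the $p$th distributional derivative of $\rho$. From $D^{(i)}(x)\le D^{(i-1)}(x+\delta)/\delta$ we get, on each compact $K\subset(0,b)$,
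\begin{equation}\label{eq:bounds}
D^{(i)}\le cH(b)\quad(0\le i\le p),\qquad \nu(K)\le cH(b).
\end{equation}
Below, the constants in $O(1)$ and $O(\ep)$ are bounded by polynomials in $H(b)$, uniformly in $t$. This justifies every use of dominated convergence under $\E[V\,\cdot\,]$.

Let $V,W,\theta,\chi$ be as in Lemma \ref{lem:CM}, and put $\omega=\chi\,\theta(H)$. Let $j\in\{1,p\}$ and $s=p+j$. Let $P(x)=\sum_k\pi_kx^k$ be a polynomial that is nonnegative on $[0,1]$ and vanishes at $1,q,\dots,q^{s-1}$. By \eqref{eq:haus} and Lemma \ref{lem:CM}, applied to $\chi(t)t^{-s}$,
\begin{equation}\label{eq:Ieps}
\E[V\mathcal I_\ep]\ge0,\qquad\text{where}\quad\mathcal I_\ep=\int\omega(t)\,e^{-Z_\ep(t)}\,(\ep t)^{-s}\sum_k\pi_k\,\rho(t+\ep tq^k)\dd t .
\end{equation}

(a). \emph{The limit of $\mathcal I_\ep$.} Put
\[
\kappa(y)=\frac1{(s-1)!}\sum_k\pi_k(q^k-y)_+^{s-1},\qquad 0\le y\le1 .
\]
For smooth $g$, Taylor's formula and the zeros of $P$ give
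\[
\sum_k\pi_k\,g(t+\ep tq^k)=(\ep t)^s\int_0^1\kappa(y)\,g^{(s)}(t+\ep ty)\dd y .
\]
Multiply by $(\ep t)^{-s}\xi(t)$, where $\xi$ is smooth and supported near $\operatorname{supp}\chi$, and integrate by parts $j$ times in $t$. Letting $g$ run through mollifications of $\rho$, we obtain
\begin{equation}\label{eq:peano}
\int\frac{\xi(t)}{(\ep t)^s}\sum_k\pi_k\,\rho(t+\ep tq^k)\dd t=(-1)^j\int\!\!\int_0^1\frac{\kappa(y)}{(1+\ep y)^{j+1}}\,\xi^{(j)}\Bigl(\frac{x}{1+\ep y}\Bigr)\dd y\,\nu(\mathrm{d}x).
\end{equation}
For fixed $\ep$, both sides are continuous in $\xi$ for the norm $\|\xi\|_{L^1}+\|\xi^{(j)}\|_{L^1}$. So \eqref{eq:peano} also holds when the weak derivatives of $\xi$ up to order $j$ are merely integrable.

We use it for $\xi=\omega e^{-Z_\ep}$. Since $H'=\rho/t$, the derivatives of $\omega$ up to order $p$ are $O(1)$ and have left limits. By \eqref{eq:Z} and \eqref{eq:bounds}, $Z_\ep^{(i)}=O(\ep)$ for $0\le i\le p-1$. The $p$th weak derivative of $Z_\ep$ is the locally integrable function
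\[
Z_\ep^{(p)}(t)=\frac1t\int N\Bigl(\frac{x'-t}{\ep t}\Bigr)\Bigl(\frac{x'}t\Bigr)^{p-1}\nu(\mathrm{d}x').
\]
Therefore
\[
\xi^{(j)}=\omega^{(j)}-1_{\{j=p\}}\,\omega\,e^{-Z_\ep}Z_\ep^{(p)}+O(\ep).
\]
As $\ep\to0$, the contribution of $\omega^{(j)}$ to the double integral in \eqref{eq:peano} tends to $(\int\kappa)\int\omega^{(j)}(x-)\,\nu(\mathrm{d}x)$. When $j=p$, the contribution of $\omega e^{-Z_\ep}Z_\ep^{(p)}$ is $\iint_{W\times W}\Theta_\ep(x,x')\,\nu(\mathrm{d}x)\nu(\mathrm{d}x')$, where, with $t=x/(1+\ep y)$,
\[
\Theta_\ep(x,x')=\int_0^1\frac{\kappa(y)}{(1+\ep y)^{p+1}}\,\frac{\omega(t)e^{-Z_\ep(t)}}{t}\Bigl(\frac{x'}t\Bigr)^{p-1}N\Bigl(\frac{x'-x}{\ep x}+\frac{x'}x\,y\Bigr)\dd y .
\]
This kernel is uniformly bounded, because $N$ is integrable. For $x\ne x'$ it vanishes once $\ep$ is small, and for $x=x'$ it tends to $x^{-1}\omega(x)\int\kappa N$. Hence \eqref{eq:Ieps} gives
\begin{equation}\label{eq:limit}
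(-1)^j\,\E\Bigl[V\Bigl\{\Bigl(\int_0^1\kappa\Bigr)\int\omega^{(j)}(x-)\,\nu(\mathrm{d}x)-1_{\{j=p\}}\Bigl(\int_0^1\kappa N\Bigr)\sum_x\frac{\omega(x)}x\,\nu(\{x\})^2\Bigr\}\Bigr]\ge0 .
\end{equation}
The two constants are given by
\begin{equation}\label{eq:const}
\begin{split}
s!\int_0^1\kappa&=P(q^s),\\
s!\int_0^1\kappa N&=\sum_k\pi_k\sum_{i\ge0}\bigl\{q^{ks}-(q^k-q^i)_+^s\bigr\}=q^sP'(q^s)+c_sP(q^s),
\end{split}
\end{equation}
where $c_s=\sum_{l\ge0}\{1-(1-q^l)^s\}<\infty$. For the last equality, note that the terms with $i<k$ add up to $kq^{ks}$ and the others to $c_sq^{ks}$. In what follows, $Q(x)=\prod_{l=0}^{s-1}(x-q^l)$, so that $Q(q^s)\ne0$.

(b). \emph{Continuity of $D^{(p)}$.} Take $j=p$ and $P(x)=Q(x)^2(x-q^s+\delta)^2$ with $\delta\in\mathbb R$. Then
\[
P(q^s)=Q(q^s)^2\delta^2,\qquad P'(q^s)=2Q(q^s)^2\delta+2Q(q^s)Q'(q^s)\delta^2 .
\]
By \eqref{eq:const}, the left side of \eqref{eq:limit} is a polynomial in $\delta$ without constant term. It is nonnegative for both signs of $\delta$, so its linear coefficient vanishes. This means that
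\[
\E\Bigl[V\sum_x\frac{\chi(x)\theta(H(x))}{x}\,\nu(\{x\})^2\Bigr]=0 .
\]
The variable $\Fb(b)^3$ is a countable sum of weights, and $W$, $\chi$ and $\theta$ are arbitrary. Hence $\nu$ has no atoms in $(0,b)$, and $D$ is of class $C^p$.

(c). \emph{Convexity of $D^{(p)}$.} Take $j=1$ and $P=Q^2$. Then $\int\kappa>0$, and by (b) the inequality \eqref{eq:limit} reduces to $-\E[V\int\omega'\dd\nu]\ge0$. Removing the cutoff as in Lemma \ref{lem:start}, we find
\[
\E\Bigl[V\int\chi''D^{(p)}\Bigr]=-\E\Bigl[V\int\chi'\dd\nu\Bigr]\ge0 .
\]
By \eqref{eq:sum}, \eqref{eq:bounds} and Lemma \ref{lem:paths}(b), the continuous function $D^{(p)}$ is convex.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(1)$\Rightarrow$(2). The sequence $1+\eta q^{k-1}$ is completely monotone, so the generators in (2) are admissible.

(2)$\Rightarrow$(3). We apply Lemmas \ref{lem:start} and \ref{lem:step} for all rational $b$. Almost surely, $D$ is smooth on $(0,\zeta)$ and all its derivatives are nonnegative. By Lemma \ref{lem:bern},
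\[
xH'(x)=D'(x)=\sum_{n\ge0}\tilde A_nx^n,\qquad 0<x<\zeta,
\]
with $\tilde A_n\ge0$. Since $H(0+)=0$, we must have $\tilde A_0=0$. So $H(x)=\sum_{n\ge1}A_nx^n$ on $[0,\zeta)$, with $A_n=\tilde A_n/n$. If $\zeta<\infty$, then $H(\zeta-)=\infty$ because $\mu$ has no atom at $\zeta$. In that case $H$ and the series are both infinite on $[\zeta,\infty)$.

(3)$\Rightarrow$(1). Let $\psi$ be admissible and $0\le s\le t<\zeta$. By Lemma \ref{lem:MSS}, the vectors $x_k=\Lambda_k(s)$ and $y_k=\Lambda_k(t)-\Lambda_k(s)$ are $d$-monotone. We apply Lemma \ref{lem:comp} to the partial sums of $H$ and pass to the limit. This shows that $(L_k(t)-L_k(s))_k$ is $d$-monotone, so Proposition \ref{prop:shock} applies. Finally, \eqref{eq:series} follows from \eqref{eq:definetti}.
\end{proof}

\begin{cor}\label{cor:ac}
Let $(U_i)$ have no ties, and suppose that every $C_d$ is power-universal. Then every $C_d$ is universal and absolutely continuous. Moreover, either the $U_i$ are independent, or $\liminf_{x\to\infty}H(x)/x^2>0$ with positive probability.
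\end{cor}

\begin{proof}
Statement (2) of Theorem \ref{thm:main} holds, and hence so do (1) and (3). By (3), $\mu$ is almost surely absolutely continuous, and so is the mixture $\E\mu^{\otimes d}$. If the lower limit is almost surely zero, then $H(x)=A_1x$. In that case $\E e^{-A_1x}=e^{-x}$ gives $A_1=1$.
\end{proof}

\begin{rem}\label{rem:ties}
The absence of ties cannot be dropped. For $0<\alpha<1$, consider the copulas $C_d(u)=\prod_ku_{(k)}^{\alpha^{k-1}}$, of which $C_2$ is the Cuadras--Aug\'e copula. Here $H$ is $-\log\alpha$ times a Poisson process of rate $1/(1-\alpha)$, so it is not a power series. For an admissible $\psi$, the numbers $\psi_k(u_{(k)})$ increase with $k$, and therefore $(C_d)_\psi(u)=\prod_k\psi_k(u_{(k)})^{\alpha^{k-1}}$. The identity
\[
\nabla(\alpha^kx_k)=\alpha^k\{(1-\alpha)x_k+\alpha\nabla x_k\}
\]
shows that multiplication by $\alpha^{k-1}$ preserves $d$-monotonicity. By Lemma \ref{lem:MSS}, every $C_d$ is universal.

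In this example the positivity comes from averaging. Fix $0<a<1$ and let $x$ be the first jump time of $H$. Almost surely $x/a$ is not a jump time. The function $\exp\{-H(t_{[1]})-H(at_{[2]})\}$ then gives negative mass to a small square around $(x/a,x/a)$.
\end{rem}

\section{Some classes of universal bases}

We first consider Archimedean bases, for which each dimension can be treated separately. Then we give two examples outside this class.

\subsection{Archimedean bases}

Let $C_d(u)=\varphi^{-1}(\sum_i\varphi(u_i))$ be of frailty type, that is, $\varphi^{-1}(z)=\E e^{-zR}$ for a random variable $R\in(0,\infty)$. Put
\[
G(x)=\varphi(e^{-x}),\qquad \tilde G(x)=xG'(x).
\]
Both functions are smooth on $(0,\infty)$. The random cumulative hazard is $H=RG$, and there are no ties.

\begin{prop}\label{prop:arch}
Let $C_d$ be an Archimedean copula of frailty type, where $d\ge2$.

(1). $C_d$ is universal if and only if $G^{(j)}\ge0$ for $1\le j\le d$.

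(2). $C_d$ is power-universal if and only if $\tilde G^{(j)}\ge0$ for $1\le j\le d-1$.
\end{prop}

\begin{proof}
Sufficiency in (1) follows from Lemma \ref{lem:comp} and Proposition \ref{prop:shock}. In (2), the function $\tilde G$ is increasing and $\tilde G(x)/x$ is integrable at zero, so $\tilde G$ extends continuously by $\tilde G(0)=0$. If $(a_k)$ is $d$-monotone, then so is $\frac{\mathrm{d}}{\mathrm{d}t}G(a_kt)=\tilde G(a_kt)/t$, by Lemma \ref{lem:comp}. Proposition \ref{prop:shock} applies again.

For necessity, fix $x,\ep>0$ and put $x_k=x+(d-k)\ep$ and $t=x_1$. In (1), let $\Lambda_k$ have slope $(d-k)/(d-1)$ on $[x,t]$ and slope $1$ elsewhere. In (2), let $\Lambda_k$ be linear with slope $x_k/t$. Both generators are admissible. For $h\ge0$ we have $\Lambda_k(t+h)=x_k+\lambda_kh$, where $\lambda_k=1$ in (1) and $\lambda_k=x_k/t$ in (2). If $i$ arguments equal $t+h$ and the others equal $t$, then \eqref{eq:surv} has the value
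\[
c_0-c_1h\sum_{k\le i}\lambda_kG'(x_k)+o(h),
\]
where $c_0$ and $c_1>0$ do not depend on $i$. For $1\le j\le d$, the box $(t,t+h]^j\times(t,\infty)^{d-j}$ therefore has mass
\[
c_1h\,\nabla^{j-1}\bigl(\lambda_kG'(x_k)\bigr)\big|_{k=1}+o(h).
\]
This mass is nonnegative. Dividing by $h\ep^{j-1}$ and letting first $h\to0$ and then $\ep\to0$, we obtain $G^{(j)}(x)\ge0$ in (1) and $\tilde G^{(j-1)}(x)\ge0$ in (2).
\end{proof}

\begin{example}
(Clayton and Frank bases) For the Clayton copula with parameter $\alpha>0$, we have $G(x)=e^{\alpha x}-1$. It is universal in every dimension, with $A_n=R\alpha^n/n!$ and $R$ gamma distributed with shape $1/\alpha$.

For the Frank copula with parameter $\gamma>0$, we have $G'(x)=\gamma u/(e^{\gamma u}-1)$ with $u=e^{-x}$. This function of $x$ is strictly increasing and bounded, so it is not convex. The Frank copula is therefore universal only for $d=2$.
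\end{example}

\begin{example}
(Gumbel base) Here $G(x)=x^\beta$ with $\beta\ge1$. By Proposition \ref{prop:arch},
\begin{align*}
C_d\text{ is universal}&\iff\beta\in\mathbb N\ \text{ or }\ \beta\ge d-1,\\
C_d\text{ is power-universal}&\iff\beta\in\mathbb N\ \text{ or }\ \beta\ge d-2 .
\end{align*}
The second condition is the one found by \citet{FH} for entrywise powers of positive semidefinite matrices. This example shows that no finite set of dimensions suffices in Theorem \ref{thm:main}. It also shows that the equivalence of universality and power-universality fails in each fixed dimension $d\ge3$.
\end{example}

\subsection{Other bases}

\begin{example}
(Extreme-value bases) Let $G(x)=\sum_{n\ge2}g_nx^n$ be a nonzero entire function with $g_n\ge0$. After rescaling its argument, we may assume that $\int_0^\infty(1-e^{-G(1/y)})\dd y=1$. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit Poisson process on $(0,\infty)$. Following the usual series construction of exchangeable extreme-value copulas \citep[see][]{Mai}, put
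\[
H(x)=\sum_iG(x/\Gamma_i)=\sum_{n\ge2}\Bigl(g_n\sum_i\Gamma_i^{-n}\Bigr)x^n .
\]
This series is almost surely finite for all $x$, and $\E e^{-H(x)}=e^{-x}$. By Theorem \ref{thm:main}, the extreme-value copulas
\[
C_d(e^{-x_1},\dots,e^{-x_d})=\exp\Bigl(-\int_0^\infty\bigl(1-e^{-\sum_iG(x_i/y)}\bigr)\dd y\Bigr)
\]
are universal in every dimension.
\end{example}

\begin{example}
(Gaussian base) Consider the Gaussian copulas with common correlation $\vartheta\in(0,1)$. Let $X$ be a standard normal variable with distribution function $F_0$. Then
\[
H(x)=-\log F_0\Bigl(\frac{F_0^{-1}(e^{-x})-\sqrt\vartheta\,X}{\sqrt{1-\vartheta}}\Bigr)\sim\frac{x}{1-\vartheta},\qquad x\to\infty .
\]
By Corollary \ref{cor:ac}, in some dimension this base rejects an admissible power generator, although its bivariate margin is supermigrative.
\end{example}

\section{Conclusions}

We studied the bases for which every admissible generator gives a transformed copula. In dimension two, they are the supermigrative copulas. For an infinite exchangeable sequence without ties, the property holds in all dimensions exactly when the random cumulative hazard is a power series with nonnegative coefficients. Equivalently, given the coefficients, the lifetimes are independent, and each is the first of independent Weibull risks with integer shapes. Power generators already force this structure, and the transformed copulas are then mixtures of exogenous shock models. We have not classified the universal sequences with ties, nor the universal bases of a fixed dimension $d\ge3$ outside the Archimedean frailty class.

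\appendix

\section{Proof of Remark \ref{rem:two}}

Let $C$ be a universal bivariate copula and put $S(y,x)=C(e^{-y},e^{-x})$. Fix $0<x<y$. Let $\Lambda_2$ have slope $0$ on $[x,y]$ and slope $1$ elsewhere. This generator is admissible, and the transformed survival function gives the square $(y,y+h]^2$ the mass
\[
S(y,x)-2S(y+h,x)+S(y+h,x+h)\ge0 .
\]
Hence $\partial_2S\ge\partial_1S$ at every point of $\{y>x>0\}$ where $S$ is differentiable. Since $S$ is Lipschitz, this holds almost everywhere on that set. It follows that $r\mapsto S(y-r,x+r)$ is increasing on $[0,(y-x)/2]$, first on almost every such segment and then, by continuity, on all of them. Together with symmetry, this gives $S(y,x+h)\ge S(y+h,x)$ for $x\le y$ and $h\ge0$. With $u=e^{-x}$, $v=e^{-y}$ and $\alpha=e^{-h}$, this is the inequality $C(\alpha u,v)\ge C(u,\alpha v)$.

\end{document}
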